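# An Eyring–Kramers law for reversible Stratonovich perturbations of Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overdamped Langevin dynamics with a reversible Stratonovich perturbation, for a potential with several wells at low temperature. We prove an Eyring–Kramers law for all the exponentially small eigenvalues. At each saddle point, the unstable curvature of the classical formula is replaced by the top Lyapunov exponent of the linearized stochastic flow. We then determine how this prefactor grows with the strength $\delta$ of the perturbation. Exactly four rates occur, namely $1$, $\delta$, $\delta^2/\log\delta$ and $\delta^2$, and an algebraic test decides between them. Explicit examples complete the analysis.

## 1 Introduction

A density proportional to $e^{-V/\varepsilon}$ on $\mathbb R^d$, $d\ge2$, is commonly sampled with the overdamped Langevin dynamics, whose generator is $\mathcal L_\varepsilon=\varepsilon\Delta-\nabla V\cdot\nabla$. When $V$ has several wells and $\varepsilon$ is small, convergence is limited by rare crossings of saddle points. The spectral gap is then exponentially small, and the Eyring–Kramers law gives its precise size [4, 9, 16].

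One remedy is a nonreversible drift $J\nabla V$, with $J$ skew-symmetric, whose effect on barrier crossing is well understood [3, 12, 13, 14]. Abdulle, Pavliotis and Vilmart [1] proposed to drive the same vector field by a Stratonovich noise, which keeps the process reversible. For skew-symmetric matrices $J_1,\dots,J_N$ and independent Wiener processes, this gives

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\sum_{k=1}^NJ_k\nabla V(X_t)\circ d\beta^k_t+\sqrt{2\varepsilon}\,dW_t.\tag{1}$$

Louis, Pavliotis and Vilmart [15] quantified the gain for Gaussian targets. They also observed, in one simulation of a Gaussian mixture, that the perturbation seems to help the process move between the modes. This calls for an explanation. The added noise conserves $V$, so it never pushes the process uphill, and it vanishes at every saddle point. We ask by what factor it accelerates barrier crossing.

### Our contributions

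Let $z$ be a saddle point of index one with Hessian $H$. Consider the linear equation

$$dY_t=-HY_t\,dt+\sqrt2\sum_kJ_kHY_t\circ d\beta_t^k.\tag{2}$$

We write $\Lambda_z$, or $\Lambda$, for its top Lyapunov exponent, that is, the deterministic almost sure growth rate of the norm of its fundamental matrix. The following special case of Theorems 2 and 4 summarizes our answer.

**Theorem 1 (Two wells).** *Let $V$ satisfy Assumption (A) below and have exactly two local minima $m_0,m_1$. Suppose that they lie in different components of $\{V<V(z)\}$, whose closures meet only at $z$. As $\varepsilon\to0$, the spectral gap of (1) satisfies*

$$\lambda_1\sim\frac{\Lambda_z}{2\pi}\sum_{i=0,1}\sqrt{\frac{\det\nabla^2V(m_i)}{|\det\nabla^2V(z)|}}\;e^{-(V(z)-V(m_i))/\varepsilon}.$$

*For a single noise with matrix $\delta J$, where $J$ is invertible, $JH$ has a pair of real eigenvalues $\pm\kappa\neq0$, and $\Lambda_z\sim\kappa^2\delta^2/\log\delta$ as $\delta\to\infty$.*

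### Notation used in the paper

**Potential.** Assumption (A) means that $V$ is a smooth Morse function and that, outside a compact set,
$$|\nabla V|\ge1/C,\qquad|\nabla^2V|\le C|\nabla V|^2,\qquad V(x)\ge|x|/C.$$
The local minima are $m_0,\dots,m_{n-1}$, the set of critical points of index one is $\mathcal Z$, and $H_x=\nabla^2V(x)$.

**Functional space.** We use the unnormalized measure $\gamma_\varepsilon=(2\pi\varepsilon)^{-d/2}e^{-V/\varepsilon}dx$, and $\|\cdot\|$ is the norm of $L^2(\gamma_\varepsilon)$. The standard normal distribution function is $\Phi$, and $\phi=\Phi'$.

**Asymptotics.** We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if the ratio stays between two positive constants. Relations between quadratic forms are uniform in their argument.

### Outline of this work

Section 2 reviews earlier results and Section 3 states ours. The proofs occupy Sections 4, 5 and 6. Section 7 treats examples, and Section 8 concludes.

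## 2 Nonreversible and reversible perturbations at low temperature

### 2.1 Nonreversible perturbation and the Eyring–Kramers prefactor

We use only one result from the semiclassical literature.

**Theorem** ([10]; see [16, Section 2] for this form). *Under (A), there is $\lambda_*>0$ such that, for small $\varepsilon$, the spectrum of $-\mathcal L_\varepsilon$ in $[0,\lambda_*]$ consists of exactly $n$ eigenvalues, counted with multiplicity.*

Their sharp asymptotics were obtained in [4, 9] for generic potentials and in [16] in general. A saddle contributes through the negative eigenvalue $-\mu$ of its Hessian $H$. With the drift $-(I+J)\nabla V$, one replaces $-\mu$ by the negative eigenvalue of $(I+J)H$ [3, 12, 13, 14]. The prefactor is again a matrix eigenvalue for the general Fokker–Planck operators of Bony, Le Peutrec and Michel [2]. Non-Gibbsian drifts were recently treated in [19].

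### 2.2 Reversible perturbation and the Eyring–Kramers prefactor

By [1], the generator of (1) is $\mathcal R_\varepsilon=\mathcal L_\varepsilon+\sum_k\mathcal A_k^2$, where $\mathcal A_k=J_k\nabla V\cdot\nabla$. Its Dirichlet form is the closure on $C_c^\infty$ of

$$\mathcal E(f)=\int\Big(\varepsilon|\nabla f|^2+\sum_k(\mathcal A_kf)^2\Big)d\gamma_\varepsilon.$$

For small $\varepsilon$, the domain contains the constants. Indeed, the $\mathcal A_k$ annihilate cutoffs of the form $\chi(V/R)$, and $\nabla V\in L^2(\gamma_\varepsilon)$ by (A) and an integration by parts.

Thus (1) is a preconditioned Langevin dynamics with tensor $I+\varepsilon^{-1}\sum_k(J_k\nabla V)(J_k\nabla V)^T$. This tensor equals $I$ at every critical point, so a formal use of [2] predicts no gain. However, [2] requires coefficients bounded uniformly in $\varepsilon$. Here the tensor varies by order one at distance $\sqrt\varepsilon$ from the saddle, which is the width of the transition layer. To our knowledge, the only earlier result in the multimodal case is that the gap cannot decrease [1].

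Several of our tools have precedents. The labelling of wells and the error-function quasimodes are standard [2, 4, 9, 13]. Superpositions of Gaussian profiles occur in Normand's work on a Boltzmann equation [17]. In chemical physics, crossing rates of periodically driven barriers have been related to Floquet exponents [6]. Writing a Lyapunov exponent as a stationary average is due to Furstenberg and Khasminskii [8, 11].

## 3 Spectral gap analysis

### 3.1 Small eigenvalues for a general potential

Near $z\in\mathcal Z$, the set $\{V<V(z)\}$ has two local components, which we label $+$ and $-$. Let $m_z^\pm$ be any local minimum in the component of $\{V<V(z)\}$ containing the local component $\pm$. For a function $\varphi$ on the minima, set

$$\widehat{\mathcal E}(\varphi)=\sum_{z\in\mathcal Z}\frac{\Lambda_z\,e^{-V(z)/\varepsilon}}{2\pi\sqrt{|\det H_z|}}\big(\varphi(m_z^+)-\varphi(m_z^-)\big)^2,\qquad\widehat{\mathcal M}(\varphi)=\sum_i\frac{e^{-V(m_i)/\varepsilon}}{\sqrt{\det H_{m_i}}}\,\varphi(m_i)^2.$$

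Let $0=\hat\lambda_0\le\dots\le\hat\lambda_{n-1}$ be the eigenvalues of $\widehat{\mathcal E}$ relative to $\widehat{\mathcal M}$.

**Theorem 2.** *Assume (A) and fix $J_1,\dots,J_N$. For small $\varepsilon$, the spectrum of $-\mathcal R_\varepsilon$ in $[0,\lambda_*)$ consists of $n$ eigenvalues $0=\lambda_0\le\dots\le\lambda_{n-1}$. Moreover, $\lambda_j\sim\hat\lambda_j$ as $\varepsilon\to0$ for $1\le j<n$.*

No assumption is made on the relative heights of the critical points.

### 3.2 Variational characterization of the prefactor

Fix a saddle with Hessian $H$, and a unit vector $e$ with $He=-\mu e$, $\mu>0$. The form
$$\langle a,b\rangle=a^TH^{-1}b$$
is Lorentzian, and the matrices $B_k=HJ_k$ are skew for it. A nonzero vector $a$ is *timelike* if $\langle a,a\rangle<0$ and *null* if $\langle a,a\rangle=0$. The set
$$\mathbb H=\{a:\langle a,a\rangle=-1,\ a\cdot e>0\}$$
is a model of hyperbolic space, and it contains $a_0=\sqrt\mu\,e$.

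Put $u_a(y)=\Phi(a\cdot y)$, $\gamma_H=(2\pi)^{-d/2}e^{-y^THy/2}dy$, $C_H=(2\pi)^{-1}|\det H|^{-1/2}$, and
$$\mathcal D(u)=\int\Big(|\nabla u|^2+\sum_k(J_kHy\cdot\nabla u)^2\Big)d\gamma_H.$$
Let $\mathcal W$ be the Hilbert space of those $w\in L^2(\gamma_H)\cap H^1_{\rm loc}$ for which $\mathcal D(w)<\infty$.

**Theorem 3.** *We have*
$$C_H\Lambda=\min_{w\in\mathcal W}\mathcal D(u_{a_0}+w)=\inf_{w\in C_c^\infty}\mathcal D(u_{a_0}+w).\tag{3}$$
*For every $a\in\mathbb H$,*
$$\mu\le\Lambda\le|a|^2+\sum_k\langle B_ka,B_ka\rangle,\tag{4}$$
*and $\Lambda=\mu$ if and only if $J_ke=0$ for all $k$.*

Let $\Lambda(\delta)$ be the exponent for the matrices $\delta J_k$. By (3), it is an infimum of affine functions of $\delta^2$ with nonnegative coefficients. Hence it is nondecreasing and concave in $\delta^2$, and $\Lambda(\delta)/\delta^2$ is nonincreasing.

### 3.3 Scaling for strong perturbations

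Let $\mathcal K=\bigcap_k\ker J_k$.

**Theorem 4.** *Exactly one of the following cases holds. All asymptotics are as $\delta\to\infty$.*

1. *$\mathcal K$ contains a timelike vector. Then $\Lambda(\delta)\to\min\{|a|^2:a\in\mathbb H\cap\mathcal K\}$.*
2. *$\mathcal K$ contains a null vector but no timelike vector. Then $\Lambda(\delta)\asymp\delta$.*
3. *There is a null vector $\xi$ with $B_k\xi=\kappa_k\xi$ for all $k$, and $\kappa^2:=\sum_k\kappa_k^2>0$. Then the number $q$ of common null eigenlines is $1$ or $2$, and*
$$\Lambda(\delta)\sim\frac{2\kappa^2}{q}\,\frac{\delta^2}{\log\delta}.$$
4. *The $B_k$ have no common timelike or null eigenvector. Then $\Lambda(\delta)/\delta^2$ has a finite positive limit.*

*For a single noise, case 4 does not occur, and $q=2$ in case 3.*

**Remark 1.** A single invertible $J$, such as the pairwise-matching matrix of [15], always falls in case 3. The drift $\delta J\nabla V$ then has prefactor $\sim\kappa\delta$, so the noise is better at equal large $\delta$. On the other hand, the noise adds a term of size $\delta^2$ to the Itô drift. At equal stiffness, a single noise therefore loses a logarithm against the nonreversible drift. Case 4 shows that several noises can remove this loss.

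**Remark 2.** For $d=2$, the logarithm is a known singularity of random $2\times2$ matrix products [5]. Case 4 is in the spirit of Furstenberg's positivity theorem [8], and intermediate powers as in case 2 are known for nilpotent systems [18]. We prove all four cases directly.

## 4 Proof at a saddle point: a dual diffusion

Without the perturbation, the minimizer in (3) is $u_{a_0}$. We show that in general it is a mixture of the functions $u_a$, weighted by the stationary law of the direction of the flow (2).

### 4.1 The Lyapunov exponent as a stationary average

Write $c_a(b)=-\langle a,b\rangle$ and $c=c_{a_0}$, so that $c(b)=a_0\cdot b/\mu$. On the cone $\mathcal C=\{\langle b,b\rangle\le0,\ c(b)\ge0\}$ we have $c(b)\asymp|b|$. We use three standard facts:

- The form is positive definite on the orthogonal of a timelike vector.
- For nonzero $a,b\in\mathcal C$, we have $c_a(b)\ge0$, with equality only for parallel null vectors.
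- For $a,b\in\mathbb H$, $c_a(b)$ is the hyperbolic cosine of their distance.

For $b\in\mathbb H$, put $\bar b=b/c(b)$. If $a\in\mathcal C$ and $c(a)=1$, then
$$2c_a(\bar b)=\langle a-\bar b,a-\bar b\rangle-\langle a,a\rangle+c(b)^{-2},$$
and $a-\bar b$ is orthogonal to $a_0$. Therefore
$$c_a(b)\ge\frac1{2c(b)},\qquad|a-\bar b|^2\le C\,c_a(\bar b).\tag{5}$$

The process $Z=HY$ solves $dZ=-HZ\,dt+\sqrt2\sum_kB_kZ\circ d\beta^k$, so $d\langle Z,Z\rangle=-2|Z|^2dt$. Its fundamental matrix $M_t$ thus preserves $\mathcal C$. The normalized process $b_t=Z_t/\sqrt{-\langle Z_t,Z_t\rangle}$ is a Feller diffusion on $\mathbb H$ with generator
$$\mathcal G=-(Hb+|b|^2b)\cdot\nabla+\sum_k\mathcal B_k^2,\qquad\mathcal B_k=B_kb\cdot\nabla.$$

For nonzero $a\in\mathcal C$, differentiation gives $\mathcal G\log c_a=Q(a,b)-|b|^2$, where
$$Q(a,b)=\frac{a\cdot b}{c_a(b)}+Q_1(a,b),\qquad Q_1(a,b)=\sum_k\mathcal B_k^2\log c_a=\sum_k\left(\frac{\langle B_ka,B_kb\rangle}{c_a(b)}-\frac{\langle a,B_kb\rangle^2}{c_a(b)^2}\right).$$

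For $p\ge1$ we have $\mathcal Gc^p=-p|b|^2c^p+O(c^p)\le C_p-c^p$. The Krylov–Bogoliubov argument therefore gives an invariant probability measure $\nu$ with all moments finite. We write $\mathbb E$ for integration of $b$ against $\nu$. By Itô's formula, $\mathbb E\,\mathcal Gf=0$ whenever $f$ is $C^2$ and $f$, $\mathcal B_kf$, $\mathcal Gf$ grow polynomially.

**Lemma 1.** *For every nonzero $a\in\mathcal C$, we have $\Lambda=\mathbb E|b|^2=\mathbb E\,Q(a,b)$.*

*Proof.* Fix $b\in\mathbb H$ and choose $\eta>0$ such that $b\pm\eta v\in\mathcal C$ for all unit vectors $v$. Then
$$|M_t(b\pm\eta v)|\le C\,c(M_t(b\pm\eta v))\le2C\,c(M_tb).$$
Hence $|M_tb|$ has the same growth rate as the norm of $M_t$, namely $\Lambda$.

Now let $Z_0$ have law $\nu$, independently of the noise. Then
$$\log|Z_t|=\int_0^t|b_s|^2ds+\log|b_t|.$$
Divide by $t$. The last term tends to zero in probability, and Birkhoff's theorem gives $\Lambda=\mathbb E|b|^2$. The second identity is $\mathbb E\,\mathcal G\log c_a=0$, which is justified by (5). ∎

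### 4.2 Energy of the Gaussian profiles

The kernel $Q$ is also the Dirichlet pairing of the profiles.

**Lemma 2.** *For $a,b\in\mathbb H$,*
$$\mathcal D(u_a,u_b)=C_HQ(a,b),\qquad\|u_a-u_b\|_{L^2(\gamma_H)}\le\sqrt{C_H}\,\operatorname{arcosh}c_a(b).$$

*Proof.* The matrix $H+aa^T$ annihilates $H^{-1}a$ and is positive definite on $\{y:a\cdot y=0\}$. Since $b\cdot H^{-1}a\ne0$, the matrix $P=H+aa^T+bb^T$ is positive definite. Put $s=c_a(b)$. The determinant lemma and Woodbury's identity give
$$\det P=s^2|\det H|,\qquad P^{-1}=H^{-1}+s^{-1}H^{-1}(ab^T+ba^T)H^{-1}.$$
So $\phi(a\cdot y)\phi(b\cdot y)\gamma_H(dy)$ is $C_H/s$ times the centered Gaussian law with covariance $P^{-1}$. If $\langle v,a\rangle=\langle w,b\rangle=0$, it follows that
$$\int(v\cdot y)(w\cdot y)\,\phi(a\cdot y)\phi(b\cdot y)\,d\gamma_H=\frac{C_H}s\Big(\langle v,w\rangle+\frac{\langle v,b\rangle\langle w,a\rangle}s\Big).\tag{6}$$

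We have $\nabla u_a=\phi(a\cdot y)a$ and $J_kHy\cdot\nabla u_a=-\phi(a\cdot y)\,B_ka\cdot y$. Taking $v=B_ka$ and $w=B_kb$ in (6) proves the first claim.

Taking $a=b$ and $v=w$ shows that the derivative of $a\mapsto u_a$ along a unit tangent vector has $L^2(\gamma_H)$ norm $\sqrt{C_H}$. Integration along a geodesic proves the second claim. ∎

*Proof of Theorem 3.* First, $C_c^\infty$ is dense in $\mathcal W$. Indeed, for a standard cutoff $\chi_R=\chi(\cdot/R)$, the functions $\nabla\chi_R$ and $J_kHy\cdot\nabla\chi_R$ are bounded uniformly in $R\ge1$ and vanish on $\{|y|<R\}$. Thus $\chi_Rw\to w$ in $\mathcal W$, and we may then mollify.

Let $h=\mathbb E\,u_b$. By Lemma 2, the map $b\mapsto u_b-u_{a_0}$ is continuous into $\mathcal W$, with norm $O(|b|)$. So $h-u_{a_0}\in\mathcal W$.

The operator associated with $\mathcal D$ is $\mathcal R=\Delta-Hy\cdot\nabla+\sum_k(J_kHy\cdot\nabla)^2$. We have
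$$(\Delta-Hy\cdot\nabla)u_b=-\phi(b\cdot y)\,(Hb+|b|^2b)\cdot y,\qquad u_b(e^{sJ_kH}y)=u_{e^{-sB_k}b}(y).$$
Consequently, applying $\mathcal R$ to $\Phi(b\cdot y)$ in the variable $y$ is the same as applying $\mathcal G$ in the variable $b$. Since $\nu$ is invariant, Fubini's theorem gives $\mathcal D(h,w)=0$ for $w\in C_c^\infty$, and hence for $w\in\mathcal W$. Thus $h$ is a minimizer in (3). By Lemmas 1 and 2,
$$\mathcal D(h)=C_H\iint Q(a,b)\,\nu(da)\,\nu(db)=C_H\Lambda.$$

Using $u_a$ as a competitor gives $\Lambda\le Q(a,a)$, which is the upper bound in (4). On $\mathbb H$ we have $|b|^2\ge\mu c(b)^2\ge\mu$, with $|b|^2=\mu$ only at $a_0$. Hence $\Lambda\ge\mu$.

If $\Lambda=\mu$, then $\nu$ is the point mass at $a_0$. Lemma 1 gives $\sum_k\langle B_ka_0,B_ka_0\rangle=0$, so $B_ka_0=0$ for all $k$. The converse follows from (4). ∎

## 5 Proof for a general potential: comparison of Rayleigh quotients

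We use the classical quasimodes and correct them within distance $O(\sqrt\varepsilon)$ of the saddles. The gap $\lambda_*$ of the unperturbed generator forces every relevant correction to have a limit in $\mathcal W$, where Theorem 3 applies.

### 5.1 Reduction to a finite dimensional space

Order the minima so that $V(m_0)\le\dots\le V(m_{n-1})$. For $i\ge1$, let $\sigma_i$ be the least $\sigma$ such that $m_i$ is connected in $\{V\le\sigma\}$ to some $m_j$ with $j<i$. Let $\Omega_i$ be the component of $\{V<\sigma_i\}$ containing $m_i$, and let $\Omega_0=\mathbb R^d$. Then $\sigma_i>V(m_i)$, and $m_j\in\Omega_i$ implies $j\ge i$.

For $i\ge1$, set $s_{iz}=1_{\Omega_i}(m_z^+)-1_{\Omega_i}(m_z^-)$ if $V(z)=\sigma_i$, and $s_{iz}=0$ otherwise. By the Morse lemma, $\mathcal Z_i=\{z:s_{iz}\ne0\}$ is exactly the set of points where $\overline{\Omega_i}$ meets the closure of another component of $\{V<\sigma_i\}$.

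For $t\in\mathbb R^n$, define
$$\varphi_t=\sum_{i\ge0}t_i1_{\Omega_i},\qquad j_z(t)=\sum_{i\ge1}s_{iz}t_i,\qquad\mathcal F(t)=\sum_zC_{H_z}\Lambda_ze^{-V(z)/\varepsilon}j_z(t)^2,$$
$$|t|_0^2=\sum_{i\ge0}t_i^2e^{-V(m_i)/\varepsilon},\qquad|t|_1^2=\sum_{i\ge1}t_i^2e^{-\sigma_i/\varepsilon}=o(|t|_0^2).$$

**Lemma 3.** *The map $t\mapsto\varphi_t$ is a bijection onto the functions on the minima. Moreover, $\widehat{\mathcal M}(\varphi_t)\asymp|t|_0^2$ and $\widehat{\mathcal E}(\varphi_t)\sim\mathcal F(t)\asymp|t|_1^2$.*

*Proof.* The matrix with entries $1_{\Omega_i}(m_j)e^{-(V(m_j)-V(m_i))/2\varepsilon}$ is triangular, with unit diagonal and entries in $[0,1]$. It and its inverse are therefore bounded, which gives the first two claims.

The bound $\mathcal F(t)\le C|t|_1^2$ is clear. For the reverse bound, we work at one level $\sigma$ at a time. It suffices to show that if $j_z(t)=0$ for all $z$ at level $\sigma$, then $\psi=\sum_{\sigma_i=\sigma}t_i1_{\Omega_i}$ vanishes, since the sets in this sum are disjoint.

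Let $D$ be a component of $\{V\le\sigma\}$ which is not a point. As $\psi$ has no jump across any saddle, it is constant on $D\cap\{V<\sigma\}$. The minimum of least index in $D$ belongs to no $\Omega_i$ with $\sigma_i=\sigma$, by the definition of $\sigma_i$. So this constant is zero.

Finally, $1_{\Omega_i}(m_z^+)-1_{\Omega_i}(m_z^-)$ can differ from $s_{iz}$ only when $V(z)>\sigma_i$. Hence $\widehat{\mathcal E}(\varphi_t)^{1/2}=\mathcal F(t)^{1/2}+o(|t|_1)$. ∎

### 5.2 Quasimodes

Let $-\mu_z$ be the negative eigenvalue of $H_z$, and let $e_z$ be its unit eigenvector pointing to the $+$ side. Put $x_z=e_z\cdot(x-z)$ and $U_z=\Phi(\sqrt{\mu_z/\varepsilon}\,x_z)$.

Let $O_z$ be the open ball of radius $r$ about $z$. We take $r$ so small that the closed balls of radius $2r$ are disjoint, lie in Morse charts, and satisfy
$$V(x)+\mu_zx_z^2\ge V(z)+|x-z|^2/C.\tag{7}$$
For a vector field $G$, write $[G]^2=\int(\varepsilon|G|^2+\sum_k(J_k\nabla V\cdot G)^2)\,d\gamma_\varepsilon$.

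**Lemma 4.** *For $r$ small, there is a linear map $T$ from $\mathbb R^n$ to the domain of $\mathcal E$ such that*
$$\|Tt\|^2\sim\widehat{\mathcal M}(\varphi_t),\qquad\Big[\nabla Tt-\sum_zj_z(t)1_{O_z}\nabla U_z\Big]=o(|t|_1).$$

*Proof.* Fix $i\ge1$, and remove the balls $O_z$, $z\in\mathcal Z_i$, from $\{V\le\sigma_i\}$. What remains splits into two disjoint compact sets: the part in $\overline{\Omega_i}$ and the rest. Choose $\theta_i\in C_c^\infty$ equal to $1$ near the first and to $0$ near the second.

Let $\chi_z$ be a cutoff equal to $1$ on $O_z$ and supported in the doubled ball. Set
$$f_i=\Big(1-\sum_{z\in\mathcal Z_i}\chi_z\Big)\theta_i+\sum_{z\in\mathcal Z_i}\chi_z\,\Phi\big(s_{iz}\sqrt{\mu_z/\varepsilon}\,x_z\big),\qquad f_0=1,\qquad Tt=\sum_it_if_i.$$

The field $G_i=\nabla f_i-\sum_zs_{iz}1_{O_z}\nabla U_z$ is $O(\varepsilon^{-1/2})$, has support in a fixed compact set, and vanishes on the removed balls. Near the two compact sets, it vanishes except on the annuli $r\le|x-z|\le2r$. There $\theta_i=1_{\{s_{iz}x_z>0\}}$, so $|G_i|^2\le C\varepsilon^{-1}e^{-\mu_zx_z^2/\varepsilon}$, and (7) applies. Everywhere else, $V-\sigma_i$ is bounded below by a positive constant. Thus
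$$|G_i|^2e^{-V/\varepsilon}\le C\varepsilon^{-1}e^{-(\sigma_i+\eta)/\varepsilon}$$
for some $\eta>0$, which proves the second claim.

Let $I_j$ be the indicator of a small fixed ball about $m_j$. For $r$ and $\eta$ small, the bounded function $f_i-\sum_{m_j\in\Omega_i}I_j$ vanishes on $\{V\le V(m_i)+\eta\}$. Hence $\|Tt-\sum_j\varphi_t(m_j)I_j\|=o(|t|_0)$. Laplace's method and Lemma 3 give the first claim. ∎

### 5.3 Upper and lower bounds

*Proof of Theorem 2.* Near $z$, put $V_\varepsilon(y)=(V(z+\sqrt\varepsilon y)-V(z))/\varepsilon$. This converges to $y^TH_zy/2$ in $C^1_{\rm loc}$. If $f(z+\sqrt\varepsilon y)=u(y)$, then
$$[1_{O_z}\nabla f]^2=\frac{e^{-V(z)/\varepsilon}}{(2\pi)^{d/2}}\int_{|y|<r/\sqrt\varepsilon}\Big(|\nabla u|^2+\sum_k(J_k\nabla V_\varepsilon\cdot\nabla u)^2\Big)e^{-V_\varepsilon}dy.\tag{8}$$
The same formula, with $u^2$ in place of the bracket, gives $\|1_{O_z}f\|^2$. We write $\mathcal D_z$, $\mathcal W_z$ and $u_z$ for the objects $\mathcal D$, $\mathcal W$ and $u_{a_0}$ at $z$.

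For $u=u_z+w$ with $w\in C_c^\infty$, (7) bounds the integrand by $Ce^{-|y|^2/C}$. So (8) equals $e^{-V(z)/\varepsilon}(\mathcal D_z(u)+o(1))$. In particular, $\mathcal E(Tt)=O(|t|_1^2)$.

*Upper bound.* Given $\eta>0$, Theorem 3 provides $w_z\in C_c^\infty$ with $\mathcal D_z(u_z+w_z)\le(1+\eta)C_{H_z}\Lambda_z$. Let
$$f=Tt+\sum_zj_z(t)\,w_z\big((\cdot-z)/\sqrt\varepsilon\big).$$
The added sum has norm $O(|t|_1)$. By Lemmas 3 and 4,
$$\|f\|^2\sim\widehat{\mathcal M}(\varphi_t),\qquad\mathcal E(f)\le(1+\eta+o(1))\,\widehat{\mathcal E}(\varphi_t).$$
The min-max values therefore satisfy $\lambda_j\le(1+o(1))\hat\lambda_j\to0$ for $j<n$. The next min-max value is at least $\lambda_*$, because $\mathcal E$ dominates the form of $-\mathcal L_\varepsilon$. This proves the first assertion of the theorem.

*Lower bound.* Let $\Pi$ be the spectral projector of $-\mathcal L_\varepsilon$ on $[0,\lambda_*]$. It has rank $n$, and $\|f-\Pi f\|^2\le\mathcal E(f)/\lambda_*$. Hence $\|Tt-\Pi Tt\|=o(\|Tt\|)$, and $\Pi T$ is a bijection onto the range of $\Pi$. Every $f$ in the domain of $\mathcal E$ thus has a unique decomposition $f=Tt+w$ with $\Pi w=0$. It satisfies
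$$\lambda_*\|w\|^2\le\mathcal E(w)\le C\big(\mathcal E(f)+|t|_1^2\big).\tag{9}$$

We claim that, uniformly in $f$,
$$\mathcal F(t)\le\mathcal E(f)+o(1)\big(\mathcal E(f)+|t|_1^2\big).\tag{10}$$
Take any sequence $\varepsilon\to0$ and functions $f$ normalized by $\mathcal E(f)+|t|_1^2=1$. By (8) and (9), the functions $e^{-V(z)/2\varepsilon}w(z+\sqrt\varepsilon y)$ are bounded in $H^1$ of every ball. Along a subsequence, they converge weakly in $H^1_{\rm loc}$ to some $W_z$, and $e^{-V(z)/2\varepsilon}j_z(t)$ converges to some $\tau_z$.

We apply weak lower semicontinuity on a ball and then let its radius grow. Applied to (9), this gives $W_z\in\mathcal W_z$. Applied to $f$, together with Lemma 4 and Theorem 3, it gives
$$\liminf\mathcal E(f)\ge\sum_z\mathcal D_z(\tau_zu_z+W_z)\ge\sum_z\tau_z^2C_{H_z}\Lambda_z=\lim\mathcal F(t).$$
This proves (10).

By Lemma 3, (10) implies $\widehat{\mathcal E}(\varphi_t)\le(1+o(1))\mathcal E(f)$. Then (9) gives $\|w\|^2\le C\mathcal E(f)$. Now restrict $f$ to the span of the first $j+1$ eigenfunctions of $-\mathcal R_\varepsilon$. There $\|w\|=o(\|f\|)$, so $\widehat{\mathcal M}(\varphi_t)\sim\|f\|^2$ and the linear map $f\mapsto\varphi_t$ is injective. The min-max principle yields $\hat\lambda_j\le(1+o(1))\lambda_j$. ∎

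## 6 Proof for strong perturbations: stationary estimates

We now prove Theorem 4. The matrices $B_k$ stay fixed, so $\sum_k\mathcal B_k^2$ and $Q_1$ carry a factor $\delta^2$ in $\mathcal G$ and $Q$.

We first check the list of cases. If $B_k\xi=\kappa_k\xi$ and $B_k\xi'=\kappa_k'\xi'$, skewness gives $(\kappa_k+\kappa_k')\langle\xi,\xi'\rangle=0$. So a common timelike eigenvector lies in $\mathcal K$, and two non-parallel common eigenvectors in $\mathcal C$ have opposite eigenvalues. The four cases are therefore exclusive and exhaustive, and $q\le2$ in case 3.

For a single noise, the flow $e^{sB_1}$ acts projectively on the closed ball $\mathbb B=\mathcal C\cap\{c=1\}$. It has a stationary point by Brouwer's theorem, which excludes case 4. The spectrum of $B_1$ is symmetric about $0$, so $q=2$ in case 3.

### 6.1 A timelike vector in the kernel

Let $a\in\mathbb H\cap\mathcal K$. By (4), $\mathbb E|b|^2=\Lambda(\delta)\le|a|^2$. The identity $\mathbb E\,\mathcal Gc_a=0$ reads $\mathbb E[|b|^2c_a]=\mathbb E[a\cdot b]$, so $\mathbb E|b|^3$ is bounded. Then $\mathbb E\,\mathcal Gb=0$ gives $\sum_kB_k^2\,\mathbb Eb=O(\delta^{-2})$.

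Let $v$ be a limit point of $\mathbb Eb$. Since $\langle b,b'\rangle\le-1$ on $\mathbb H\times\mathbb H$, we have $\langle v,v\rangle\le-1$. Also $\sum_k\langle B_kv,B_kv\rangle=0$, and each $B_kv$ is orthogonal to $v$. Hence $v\in\mathcal K$.

Jensen's inequality gives $\lim\Lambda(\delta)\ge|v|^2$, and normalizing $v$ to lie on $\mathbb H$ does not increase $|v|$. This proves case 1.

### 6.2 A null vector in the kernel

Let $\xi\in\mathcal C\cap\mathcal K$ be null. Taking $a=(a_0+\delta\xi)/\sqrt{1+2\delta c(\xi)}$ in (4) gives $\Lambda(\delta)=O(\delta)$.

For the lower bound, note that each $B_k$ maps into the orthogonal of $\xi$. There the form is nonnegative, with kernel $\mathbb R\xi$. So $\sum_k\langle B_kv,B_kv\rangle$ attains a minimum $\Gamma\ge0$ on $\{\langle\xi,v\rangle=-1\}$, at some point $\xi'$. Adding a multiple of $\xi$, we may take $\xi'$ null. The Lagrange condition is $\sum_kB_k^2\xi'=\Gamma\xi$.

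Each $B_k\xi'$ is orthogonal to both $\xi$ and $\xi'$. Hence $\Gamma>0$, for otherwise the timelike vector $\xi+\xi'$ would lie in $\mathcal K$.

Put $p=c_\xi$ and $s=c_{\xi'}/p$. Write $b/p=s\xi+\xi'+x$, with $x$ orthogonal to $\xi$ and $\xi'$. Then $2s=\langle x,x\rangle+p^{-2}$, which implies
$$|b|/p\le C(1+s),\qquad s\le2c_{\xi'}^2\le C|b|^2.$$
Since $\mathcal B_kp=0$, we also have
$$\sum_k\mathcal B_k^2s=\Gamma,\qquad\sum_k(\mathcal B_ks)^2=\sum_k\langle B_k\xi',x\rangle^2\le2\Gamma s.$$

The first-order part of $\mathcal G$ sends $s$ to $(\xi'-s\xi)\cdot b/p=O((1+s)^2)$. Using $e^{-u}(1-2u)\ge1-3u$, we obtain for $\tau\ge1$
$$0=\mathbb E\,\mathcal G\big(1-e^{-s/\tau}\big)\ge-C\tau+\frac{\delta^2\Gamma}{\tau}\Big(1-\frac{3\,\mathbb Es}{\tau}\Big).$$
Choose $\tau=\max(1,6\,\mathbb Es)\le C\Lambda(\delta)$. Then $\delta^2\Gamma\le C\Lambda(\delta)^2$, which proves case 2.

### 6.3 The limiting direction

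Let $\bar\nu$ be any weak limit of the law of $\bar b\in\mathbb B$ along a sequence $\delta\to\infty$.

**Lemma 5.** *Suppose that case 1 does not hold and that $\Lambda(\delta)=o(\delta^2)$. Then $\bar\nu$ is carried by the common eigenvectors of the $B_k$.*

*Proof.* Let $f$ be smooth and homogeneous of degree zero on $\{c>0\}$. Dividing $\mathbb E\,\mathcal Gf=0$ by $\delta^2$ gives $\int\sum_k\mathcal B_k^2f\,d\bar\nu=0$.

Suppose that $b_*\in\mathbb B$ is not an eigenvector of some $B_k$. Choose a linear form $l$ with $l(b_*)=0\ne l(B_kb_*)$. Take $f=\psi(l/c)$, where $\psi''(u)=e^{-u^2/\eta^2}$ and $\psi'(0)=0$. Since $|\psi'|\le\eta$, we get $\bar\nu(\{b_*\})=O(\eta)$ for every $\eta>0$. So the restriction $\rho$ of $\bar\nu$ to the complement of the common eigenvectors has no atoms.

For fixed $a\in\mathbb H$, the term $a\cdot b/c_a(b)$ is bounded. The function $Q_1(a,\cdot)$ is homogeneous of degree zero, continuous on $\mathbb B$, and zero at common eigenvectors. Lemma 1, divided by $\delta^2$, therefore gives
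$$\int Q_1(a,b)\,\rho(db)=0\qquad\text{for all }a\in\mathbb H.\tag{11}$$

Suppose that $\rho\ne0$. As in the barycenter construction of [7], consider $\Psi(a)=\int\log c_a(b)\,\rho(db)$. Along a geodesic $a_t=a\cosh t+v\sinh t$, the function $g(t)=\log c_{a_t}(b)$ satisfies $g''=1-g'^2$. Unless $b$ is parallel to $a\pm v$, we have $|g'|<1$ and $g'(t)\to1$ as $t\to\infty$.

Since $\rho$ has no atoms, $\Psi$ has positive definite Hessian and tends to infinity along every geodesic ray. It thus attains its minimum at some $a_*$. By (11) and the symmetry of $Q_1$,
$$0=\sum_k\mathcal B_k^2\Psi(a_*)=\sum_k\operatorname{Hess}\Psi(B_ka_*,B_ka_*).$$
So $a_*\in\mathcal K$, which is case 1, a contradiction. ∎

In case 4, the set in Lemma 5 is empty. The nonincreasing function $\Lambda(\delta)/\delta^2$ must therefore have a positive limit.

### 6.4 The logarithmic regime

In case 3, normalize $c(\xi)=1$ and put
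$$\ell=\log(c/c_\xi),\qquad F=\xi\cdot b/c_\xi,\qquad L=\log\delta.$$
The function $\ell$ is bounded below. By (5), $e^\ell\le C|b|^2$ and $\bar b=\xi+O(e^{-\ell/2})$. In particular, $|F|\le Ce^\ell$ and $\mathbb Ee^\ell\le C\Lambda$.

Since $\mathcal B_k\log c_\xi=-\kappa_k$, Lemma 1 gives $\mathbb EF=\Lambda$. Moreover,
$$\mathcal B_k\ell=c(B_k\bar b)+\kappa_k=2\kappa_k+O(e^{-\ell/2}),\qquad\mathcal B_k^2\ell=c(B_k^2\bar b)-c(B_k\bar b)^2=O(e^{-\ell/2}).$$
The first-order part of $\mathcal G$ sends $\ell$ to $\mu-F$.

Fix $R>0$. Choose a smooth function $\theta$ which vanishes on $(-\infty,R]$ and satisfies $1_{[R+1,2L]}\le\theta'\le1_{[R,2L+1]}$. Apply $\mathbb E\,\mathcal G=0$ to a primitive of $\theta$, evaluated at $\ell$. Since $(\theta+\theta')(u)e^{-u/2}\le Ce^{-R/2}$, we obtain
$$\mathbb E\big[\theta(\ell)(F-\mu)\big]=\delta^2\big(4\kappa^2\,\mathbb E\theta'(\ell)+O(e^{-R/2})\big).\tag{12}$$

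We have $\sup\theta=2L+O(R+1)$ and $0\le\sup\theta-\theta(u)\le(2L+1-u)_+$. Splitting according to whether $\ell\ge2L-\sqrt L$, we find
$$\mathbb E\big[(\sup\theta-\theta(\ell))\,|F|\big]\le C\sqrt L\,\Lambda+CL\delta^2e^{-\sqrt L}.$$
So the left side of (12) equals $(2+o(1))L\Lambda+o(\delta^2)$. It follows that $\Lambda=O(\delta^2/L)$, and then $\nu(\ell>2L)\le C\Lambda/\delta^2\to0$.

Along the sequence defining $\bar\nu$, every limit point of $\mathbb E\theta'(\ell)$ therefore lies between $\bar\nu(\{\xi\})$ and $\bar\nu(c_\xi\le e^{-R})$. Letting $R\to\infty$ in (12) gives
$$L\Lambda/\delta^2\to2\kappa^2\,\bar\nu(\{\xi\}).$$

This holds for each of the $q$ common eigenvectors in $\mathbb B$, with the same $\kappa^2$. They thus have equal mass, which is $1/q$ by Lemma 5. The limit does not depend on the sequence, and Theorem 4 is proved. ∎

## 7 Examples

### 7.1 An explicit formula in every dimension

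Let $H=\operatorname{diag}(-\mu,\omega,\dots,\omega)$. We use the $d-1$ matrices $\delta(e_1e_k^T-e_ke_1^T)$, $2\le k\le d$, which have the form of the splitting construction in [15].

Write $c(b)=\cosh r$. Then
$$|b|^2=\mu+(\mu+\omega)\sinh^2r,\qquad\sum_k\mathcal B_k^2c=(d-1)\mu\omega\,c,\qquad\sum_k(\mathcal B_kc)^2=\mu\omega(c^2-1).$$
So $r$ is an autonomous diffusion, taken with a sign when $d=2$. Its generator is
$$\delta^2\mu\omega\big(\partial_r^2+(d-2)\coth r\,\partial_r\big)-\tfrac{\mu+\omega}2\sinh(2r)\,\partial_r.$$
Lemma 1 gives
$$\Lambda=\mu+(\mu+\omega)\frac{\int_0^\infty\sinh^dr\;e^{-\zeta\cosh2r}dr}{\int_0^\infty\sinh^{d-2}r\;e^{-\zeta\cosh2r}dr},\qquad\zeta=\frac{\mu+\omega}{4\delta^2\mu\omega}.$$
For $d\ge3$ this yields $\Lambda\sim(d-2)\mu\omega\delta^2$, an instance of case 4.

### 7.2 The two dimensional case

For $d=2$, the preceding example covers every saddle and every perturbation. In terms of modified Bessel functions,
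$$\Lambda=\frac{\mu-\omega}2+\frac{\mu+\omega}2\,\frac{K_1(\zeta)}{K_0(\zeta)}.\tag{13}$$
As a formula for a Lyapunov exponent, (13) agrees with [5, Theorem 1.1], which goes back to McCoy and Wu. The best single profile $u_a$ gives $\mu+\mu\omega\delta^2$ in (4). For large $\delta$, this is too large by a factor $\log\delta$, so the mixture in Section 4 is necessary.

The Gaussian mixture simulated in [15] has $V=10x_1^2+x_2^2-\log\cosh(20x_1)$ up to a constant, and $\delta=4$. Here $\mu=380$ and $\omega=2$. By (13), the Stratonovich perturbation multiplies the spectral gap by $\Lambda/\mu\approx13.4$ in the limit $\varepsilon\to0$.

The nonreversible drift with the same $\delta$ has prefactor
$$\frac{\mu-\omega}2+\sqrt{\Big(\frac{\mu+\omega}2\Big)^2+\delta^2\mu\omega}\approx1.08\,\mu.$$
The simulation in [15] is at $\varepsilon=1$, so these figures describe the low temperature limit for that potential and not the run itself.

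## 8 Conclusions

A reversible Stratonovich perturbation leaves the Arrhenius exponents unchanged and multiplies the contribution of each saddle by $\Lambda_z/\mu_z$. This factor exceeds one unless every $J_k$ annihilates the unstable direction. Its growth with the strength of the noise is determined by the common timelike and null eigenvectors of the matrices $H_zJ_k$.

Two questions are left open. We let $\varepsilon\to0$ before $\delta\to\infty$, so our results do not describe perturbations whose strength grows as the temperature falls. In case 2 of Theorem 4, we determined the order of growth but not the constant.
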